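# Now or Never: Stabilization by Discounted Policy Iteration in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a discounted and bounded reward, policy iteration (PI) for an ordinary differential equation can start from a policy that is not stabilizing. This paper asks which of the subsequent policies are. We study $m$-input plants whose initial closed loop has at least $m$ modes growing faster than half the discount rate, a regime that linear-quadratic theory excludes. If the $m$ fastest modes are separated from the others and independently actuated, PI removes them at its first step and never removes another. Every iterate is locally stabilizing if the remaining modes are stable. No iterate is if one of them is unstable, even when the optimal policy is stabilizing. Without the separation, a parity law remains: an iterate can be stabilizing only if the number of unstable modes is congruent to $m$ modulo 2. We also prove a speed limit: with a bounded state reward and a quadratic action penalty, $N$ steps from the zero policy cannot reduce the cost of any state by more than a factor $4^N$.

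*Key words:* policy iteration, reinforcement learning, discounting, stabilization, continuous time and space, topological index

## 1 Introduction

Policy iteration (PI) alternates between evaluating a policy and replacing it with the greedy policy for its value function. In undiscounted optimal control, it starts from a stabilizing policy and preserves stability (Kleinman, 1968; Saridis and Lee, 1979). Finding that first policy is difficult without a model.

The integral PI (IPI) of Lee and Sutton (2017) drops this requirement, since a discount factor $\gamma<1$ and a bounded reward give every policy a finite value. Their inverted pendulum, started from the zero policy, reaches its objective after one iteration. They attribute this to a large reward gain and a small $\gamma$. This suggests a question: *when IPI starts from an unstable policy, which of its iterates are stabilizing?*

Let $\alpha=-\ln\gamma$, and let $\lambda$ be the largest growth rate of the linearized initial closed loop. In linear quadratic regulation (LQR), a finite value requires $\lambda<\alpha/2$. The gains then converge, so late iterates are stabilizing if the optimal gain is. For $\lambda>\alpha$, the initial value function is not differentiable (Lemma 2), and policy improvement is undefined. What bounded rewards add is therefore the range between these two thresholds, which is our subject.

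### 1.1 Stability under Discounting

Gaitsgory, Grüne, and Thatcher (2015) give conditions under which a discounted optimal policy is stabilizing. Lee and Sutton (2021) give sufficient conditions for stability that compare the discounted cost with the running cost. For linear plants, a stabilizing policy can be found by varying the discount (Lamperski, 2020) or the horizon (Wu and Zhu, 2026).

The closest work is that of de Brusse, Granzotto, Postoyan, and Nešić (2024), who study nonlinear PI with a fixed discount in discrete time. Under assumptions that make the optimal policy stabilizing, they prove practical stability after sufficiently many iterations. They obtain exponential stability when, among other conditions, the initial cost is bounded by a constant multiple of the state measure. The corresponding quadratic bound fails in our regime. We find that stability is then decided neither by the optimal policy nor by the number of iterations.

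### 1.2 Contributions and Organization

1. We extend the policy improvement identity to any number of steps (Section 3). This gives the speed limit $4^N$, whose base is optimal, and rules out superlinear convergence from a sufficiently unstable zero policy.
2. We prove that PI stabilizes at every iteration or at none, according to the spectrum of the initial closed loop (Section 4.1). The criterion is independent of the reward gain.
3. We prove that the first step multiplies the topological index of the equilibrium by $(-1)^m$, and that later steps leave it unchanged (Section 4.2).

Section 5 gives examples, and Section 6 states what remains open.

The intuition combines two familiar facts. High-gain feedback leaves only the zero dynamics (Young, Kokotović, and Utkin, 1977), and Newton's method can do as little as halve its error (e.g., Guo and Lancaster, 1998). Here the initial cost grows like $|x|^{\alpha/\lambda}$ along the fastest mode, so the first greedy policy has infinite gain. Finitely many halvings leave that gain infinite. The proofs avoid tracking the gain, which would require second derivatives that need not exist.

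**Notations and Terminologies.** Gradients are row vectors, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change between lines. A policy is *stabilizing* if the origin of its closed loop is locally asymptotically stable. If trajectories are not unique, this refers to all of them.

## 2 Preliminaries

### 2.1 RL Problem and Policy Iteration

The environment is
$$\dot X_t=f(X_t)+F(X_t)U_t,\qquad X_t\in\mathbb R^n,\quad U_t\in\mathcal U\subseteq\mathbb R^m,\quad m\le n.$$
The reward is $-\ell(x)-S(u)$, and we work with costs rather than values. A *policy* is a continuous map $\pi:\mathbb R^n\to\mathcal U$. When its trajectories are unique and defined for all $t\ge0$, its cost is
$$V_\pi(x)=\int_0^\infty e^{-\alpha t}\big[\ell(X_t)+S(\pi(X_t))\big]\,dt,\qquad X_0=x,\quad\alpha>0.$$
For a sequence of policies, write $f_i=f+F\pi_i$ and $\ell_i=\ell+S\circ\pi_i$. The following is assumed throughout.

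**Assumption 1**

1. $f$ and $F$ are $C^1$, and $f(0)=0$.
2. $\ell\ge0$ is $C^2$ and $\ell(0)=0$, so that $\ell(x)=x^TQx+o(|x|^2)$.
3. $\mathcal U$ is convex with $0$ in its interior. The penalty $S\ge0$ is continuous and convex, and is $C^2$ near $0$, with $S(0)=0$ and $\nabla^2S(0)\succ0$.
4. The initial policy $\pi_0$ is $C^1$, $\pi_0(0)=0$, and $V_0=V_{\pi_0}$ is finite and $C^1$.
5. With $A=Df_0(0)$, every unobservable eigenvalue of $(Q,A)$ has real part less than $\alpha/2$.

By a linear change of input coordinates, we take $\nabla^2S(0)=2I$. Put $B=F(0)$. Order the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ by decreasing real part, and put $\lambda=\operatorname{Re}\lambda_1$. Let $k$ be the number of eigenvalues with positive real part. We write $E_{<\mu}$ and $E_{>\mu}$ for the invariant subspaces of $A$ belonging to real parts below and above $\mu$.

Along the trajectories of $\pi_0$,
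$$V_0(x)=\int_0^te^{-\alpha\tau}\ell_0(X_\tau)\,d\tau+e^{-\alpha t}V_0(X_t),\qquad \alpha V_0=\ell_0+\nabla V_0f_0. \tag{1}$$

**Definition 1** A *run* of length $N\ge1$ consists of policies $\pi_1,\dots,\pi_N$ and $C^1$ functions $V_0\ge V_1\ge\dots\ge V_{N-1}\ge0$ such that, for $0\le i<N$,
$$\alpha V_i\ge\ell_i+\nabla V_if_i,\qquad \pi_{i+1}(x)\in\arg\min_{u\in\mathcal U}\big[S(u)+\nabla V_i(x)F(x)u\big]. \tag{2}$$
The run is *exact* if $V_i=V_{\pi_i}$ for every $i$.

By the policy improvement theorem, IPI generates an exact run for as long as it is defined (Lee and Sutton, 2017, Theorem 3). The inequality in (2) also allows relaxed policy evaluation of the kind used by Jiang and Jiang (2015). A relaxed run can always be continued, since $V_N=V_{N-1}$ is feasible.

Each $V_i$ attains its minimum $0$ at the origin. Hence $\nabla V_i(0)=0$ and $\pi_{i+1}(0)=0$, and near the origin
$$\nabla S(\pi_{i+1})=-\nabla V_iF. \tag{3}$$
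In the *quadratic case*, meaning $\mathcal U=\mathbb R^m$ and $S(u)=|u|^2$, this holds everywhere.

### 2.2 Off-policy Bellman Inequality

Let $D(a,b)=S(a)-S(b)-\nabla S(b)(a-b)$. The next lemma is a pointwise form of the off-policy Bellman equation in Section 4.4 of Lee and Sutton (2017).

**Lemma 1** *Let $0\le i<N$. Wherever (3) holds, and for every $u\in\mathcal U$,*
$$\begin{aligned}\nabla V_i(f+Fu)-\alpha V_i&\le-\ell_i-\nabla S(\pi_{i+1})(u-\pi_i)\\&=-\ell-S(u)+D(u,\pi_{i+1})-D(\pi_i,\pi_{i+1}).\end{aligned} \tag{4}$$
*Equality holds if $i=0$ or the run is exact.*

**Proof.** Write $f+Fu=f_i+F(u-\pi_i)$ and use (1)–(3). The second line follows by expanding $D$. □

At a steady state, where $f(x)+F(x)u=0$, the gradient term vanishes. With $\xi_i=\pi_i(x)-u$, we obtain
$$\nabla S(\pi_{i+1})\,\xi_i\ge\ell_i-\alpha V_i, \tag{5}$$
with equality in the same cases. For an exact run in the quadratic case, this reads
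$$2\,\xi_{i+1}^T\xi_i=|\xi_i|^2+\ell+|u|^2-\alpha V_i. \tag{6}$$

### 2.3 Cost of an Unstable Policy

Suppose that $\mu$ is not the real part of an eigenvalue of $A$. Write $x=z+\eta$ with $z\in E_{>\mu}$ and $\eta\in E_{<\mu}$. There are numbers $\mu_-<\mu<\mu_+$ and *adapted coordinates* in which these subspaces are orthogonal and
$$z^TAz>\mu_+|z|^2,\qquad \eta^TA\eta<\mu_-|\eta|^2\qquad(z,\eta\ne0). \tag{7}$$

**Lemma 2** *The following hold even if $V_0$ is not differentiable.*

1. *If $x\to0$ and $x/|x|\to\omega\notin E_{<\alpha/2}$, then $V_0(x)/|x|^2\to\infty$.*
2. *Let $\mu\ge\alpha/2$ be as above, and let $\varepsilon>0$. Then $V_0(x)/|x|^{\alpha/\mu}\to\infty$ as $x\to0$ in the cone $|z|\ge\varepsilon|\eta|$.*

**Proof.** See Appendix A. □

## 3 Multi-step Policy Improvement

The main device of this paper is to use the last policy as the behavior policy for all of its predecessors. That is, we put $u=\pi_N$ in (4) for every $i$.

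### 3.1 A Speed Limit

Define the angles $\theta_j=2^{-j}\cdot90^\circ$.

**Theorem 1 (Multi-step Policy Improvement)** *Consider a run of length $N$ in the quadratic case. Let $X$ be a trajectory of $\pi_N$ on $[0,\infty)$ with initial state $x$ and cost $J$, and suppose that $e^{-\alpha t}V_0(X_t)\to0$. Write $\|g\|^2=\int_0^\infty e^{-\alpha t}|g(X_t)|^2dt$. Then $\Delta=V_0(x)-J$ is nonnegative, and*
$$\sqrt\Delta\,\tan\theta_N\le\|\pi_N-\pi_0\|\le\sqrt\Delta\,\cot\theta_N. \tag{8}$$
*In particular, if $\pi_0=0$, then*
$$J\ge V_0(x)\sin^2\theta_N\ge4^{-N}V_0(x). \tag{9}$$

The limit condition holds whenever $V_0$ is bounded. For $N=1$, (8) is the usual policy improvement identity.

**Proof.** Let $d_i=\|\pi_i-\pi_N\|$. Integrating (4) along $X$ with weight $e^{-\alpha t}$, and using $0\le V_i\le V_0$, gives
$$J+\|\pi_i-\pi_{i+1}\|^2\le V_0(x)+d_{i+1}^2. \tag{10}$$
Since $d_N=0$, the case $i=N-1$ gives $\Delta\ge0$. The triangle inequality gives
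$$d_i\le d_{i+1}+\sqrt{d_{i+1}^2+\Delta}.$$
Because $\cot\theta+\csc\theta=\cot(\theta/2)$, downward induction yields $d_i\le\sqrt\Delta\cot\theta_{N-i}$. This proves the upper bound and shows that all the norms are finite.

For $i=0$, (10) is an equality by the limit condition. Hence
$$\Delta=\|\pi_0-\pi_1\|^2-d_1^2\le d_0^2+2d_0d_1\le d_0^2+2d_0\sqrt\Delta\cot2\theta_N.$$
The positive root of $s^2+2s\cot2\theta_N=1$ is $\tan\theta_N$, which proves the lower bound.

If $\pi_0=0$, then $J\ge d_0^2\ge(V_0(x)-J)\tan^2\theta_N$. Rearranging and using $\sin\theta_N\ge2^{-N}$ gives (9). □

Let $V_*$ denote the optimal cost. The quadratic convergence known for LQR is lost when $\lambda>\alpha/2$.

**Corollary 1** *In the quadratic case, suppose that $\pi_0=0$, $\ell$ is bounded, $(A,B)$ is stabilizable, and $\lambda>\alpha/2$. For every infinite exact run and every neighborhood $\Omega$ of the origin,*
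$$\liminf_{N\to\infty}\Big[\sup_\Omega\,(V_N-V_*)\Big]^{1/N}\ge16^{-\lambda/(2\lambda-\alpha)}.$$

**Proof.** A locally stabilizing linear feedback gives $V_*\le C|x|^2$ near $0$. Take $\mu$ slightly below $\lambda$ and put $q=\alpha/\mu<2$. By (9) and Lemma 2, $V_N-V_*\ge4^{-N}|x|^q-C|x|^2$ for small $x\in E_{>\mu}$. Choosing $|x|^{2-q}=4^{-N}/(2C)$ gives the lower bound $c\,16^{-N/(2-q)}$. Now let $\mu\uparrow\lambda$. □

**Remark 1** The base $4$ in (9) is optimal, even for LQR. Take $\dot z=-z+u$, $\dot y=0$, $\ell=g(z-y)^2$, and $\pi_0=0$, with $1+g=\coth^2\tau$. On the line $y=1$, the steady-state cost $h(z)=g(z-1)^2+z^2$ has minimum $h(z_*)=h(0)\tanh^2\tau$.

Write $\xi_i=-a_i(z-z_i)$, so that $a_0=1$ and $z_0=0$. In the limit $\alpha\downarrow0$, we have $\alpha V_i\to h(z_i)$, and (6) gives inductively
$$a_{i+1}=\frac{a_i^2+1+g}{2a_i},\qquad \frac{|z_{i+1}-z_*|}{|z_i-z_*|}=\frac{|a_i^2-1-g|}{a_i^2+1+g}=\operatorname{sech}(2^{i+1}\tau).$$
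For $\tau=N2^{-N}$, the limit of $V_N/V_0$ is therefore at most $\tanh^2\tau+\operatorname{sech}^2N<(N^2+4)4^{-N}$.

### 3.2 A Local Form for General Action Penalties

The next lemma shows that the size of the *first* greedy policy constrains the dynamics of *every* later one.

**Lemma 3** *For a run of length $N$, put $K=8N+1$ and $G=\sum_{i<N}K^iV_i$. Then $V_0\le G\le CV_0$, and near the origin*
$$\nabla Gf_N\le\alpha G-\frac{|\pi_1|^2}{4N}. \tag{11}$$

**Proof.** The bounds on $G$ follow from $0\le V_i\le V_0$. For small $a$ and $b$, we have $\frac12|a-b|^2\le D(a,b)\le2|a-b|^2$ and $S(a)\ge\frac12|a|^2$.

Let $b_i=|\pi_i-\pi_{i+1}|^2$. Then $D(\pi_N,\pi_{i+1})\le2N\sum_{j=i+1}^{N-1}b_j$. Put $u=\pi_N$ in (4), multiply by $K^i$, and sum over $i$:
$$\nabla Gf_N-\alpha G\le-\tfrac12|\pi_N|^2+\sum_{j<N}K^j\Big(\frac{2N}{K-1}-\frac12\Big)b_j\le-\tfrac14\Big(|\pi_N|^2+\sum_{j<N}b_j\Big).$$
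Finally, $|\pi_1|^2\le N\big(|\pi_N|^2+\sum_{j=1}^{N-1}b_j\big)$ by the Cauchy–Schwarz inequality. □

## 4 Stability of the Iterates

### 4.1 Now or Never

**Assumption 2** $\operatorname{Re}\lambda_m>\max\{\alpha/2,\operatorname{Re}\lambda_{m+1}\}$, and $\mathbb R^n=\operatorname{Im}B\oplus E_-$, where $E_-$ is the invariant subspace of $\lambda_{m+1},\dots,\lambda_n$.

For $m=n$, we read $\operatorname{Re}\lambda_{m+1}=-\infty$ and $E_-=\{0\}$. The direct sum condition says that the $m$ fastest modes are independently actuated. It holds for generic $B$.

**Theorem 2 (Now or Never)** *Under Assumption 2, the following hold for every $N\ge1$ and every run of length $N$.*

1. *If $\operatorname{Re}\lambda_{m+1}<0$, then $\pi_N$ is stabilizing.*
2. *If $\operatorname{Re}\lambda_{m+1}>0$, then the origin is Lyapunov unstable under $\pi_N$.*

For the proof, fix $\mu$ strictly between $\max\{\alpha/2,\operatorname{Re}\lambda_{m+1}\}$ and $\operatorname{Re}\lambda_m$, so that $E_{<\mu}=E_-$. Use adapted coordinates, and define
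$$q=\alpha/\mu<2,\qquad \mathcal A=\{x\ne0:V_0(x)\ge|x|^q\}.$$

**Lemma 4** *Under Assumption 2, the following hold as $x\to0$.*

1. *Outside $\mathcal A$, $|z|=o(|x|)$.*
2. *On $\mathcal A$, $|\pi_1(x)|\ge c\,V_0(x)/|x|$.*
3. *For every small nonzero $\eta\in E_-$, there is $z=o(|\eta|)$ with $z+\eta\notin\mathcal A$.*

**Proof.** See Appendix B. □

**Proof of Theorem 2.** Dots denote derivatives along $f_N$. All estimates are for small $x\ne0$.

*Step 1: the fast variables.* Choose $r$ with $2<qr<4-q$, and put $H=G^r$. Since $r>1$, $H$ is $C^1$. By Lemma 3,
$$H=o(|x|^2)\quad\text{and}\quad\dot H\le r\alpha H=o(|x|^2)\qquad\text{outside }\mathcal A. \tag{12}$$
On $\mathcal A$ we have $V_0/|x|^2\ge|x|^{q-2}\to\infty$. Lemmas 3 and 4 then give
$$\dot G\le CV_0-cV_0^2/|x|^2\le-c\,V_0|x|^{q-2}.$$
Consequently,
$$\dot H\le-c|x|^{qr+q-2}\qquad\text{on }\mathcal A, \tag{13}$$
and the exponent in (13) is less than $2$.

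*Step 2: the slow variables.* Let $\Pi$ be the projection onto $E_-$ along $\operatorname{Im}B$, and put $y=\Pi x$. We have $f_N=f_0+F(\pi_N-\pi_0)$, where $\Pi F(x)=O(|x|)$ and $\pi_N-\pi_0\to0$. Thus $\dot y=\Pi Ax+o(|x|)$. With $A_-=A|_{E_-}$, Lemma 4 gives
$$y=x+o(|x|),\qquad\dot y=A_-y+o(|x|)\qquad\text{outside }\mathcal A. \tag{14}$$

*Step 3: one function for both cases.* We choose $b\ge0$ and a symmetric $P$ on $E_-$ such that
$$A_-^TP+PA_--2bP\prec0.$$
In case 1, take $b=0$ and $P\succ0$. In case 2, take $b\in(0,\operatorname{Re}\lambda_{m+1})$ different from the real part of every eigenvalue. Solving Lyapunov equations on the stable and unstable subspaces of $A_--bI$ then gives such a $P$, with $y_0^TPy_0<0$ for some $y_0\in E_-$.

Let $L=y^TPy+H$. Outside $\mathcal A$, (12) and (14) give $\dot L-2bL\le-c|x|^2$. On $\mathcal A$, (13) gives $\dot L-2bL\le C|x|^2-c|x|^{qr+q-2}$. Hence, on a punctured ball around the origin,
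$$\dot L<2bL. \tag{15}$$

In case 1, $L$ is positive definite, because $H>0$ on $\mathcal A$ and $y\ne0$ outside $\mathcal A$. By (15), it is a strict Lyapunov function.

In case 2, apply Lemma 4(3) to $\eta=\varepsilon y_0$. At the resulting point, $L=\varepsilon^2y_0^TPy_0+o(\varepsilon^2)<0$. By (15), a trajectory from this point satisfies $L(X_t)\le e^{2bt}L(X_0)$ while it stays in the ball. Since $L$ is bounded there, the trajectory must leave. As $\varepsilon$ is arbitrarily small, the origin is unstable. □

### 4.2 A Parity Law

Assumption 2 fails when $\lambda_m$ and $\lambda_{m+1}$ form a complex pair. The next result needs no spectral gap.

Let $\operatorname{ind}$ denote the index, or local Brouwer degree, of a vector field at the origin. We use the following classical fact: an asymptotically stable equilibrium of a continuous vector field on $\mathbb R^n$ has index $(-1)^n$ (Krasnosel'skii and Zabreiko, 1984, Theorem 52.1; Coron, 2007, Section 11.1).

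**Theorem 3 (Parity Law)** *Suppose that $A$ is invertible and that $Bw\notin E_{<\alpha/2}$ for every $w\ne0$. In every run of length $N\ge1$, the origin is an isolated zero of $f_N$, and*
$$\operatorname{ind}f_N=(-1)^m\operatorname{ind}f_0.$$
*In particular, if $k-m$ is odd, none of the policies $\pi_1,\pi_2,\dots$ is stabilizing.*

**Proof.** *Step 1: steady states.* By the implicit function theorem, the small solutions of $f_0(x)+F(x)w=0$ are
$$x=x(w)=-A^{-1}Bw+o(|w|).$$
Evaluate all functions at $x(w)$. The action that holds this state is $u=\pi_0+w=O(|w|)$. Put $\xi_i(w)=\pi_i-u$, so that $\xi_0=-w$.

The subspace $E_{<\alpha/2}$ is $A$-invariant, so it contains no vector $A^{-1}Bw$ with $w\ne0$. Lemma 2 and compactness of the unit sphere give $V_0/|w|^2\to\infty$ as $w\to0$. With $\rho=V_0/|w|$, it follows that
$$|u|=o(\rho),\qquad V_i\le V_0=o(\rho^2). \tag{16}$$

*Step 2: one reversal.* Let $g_i=\frac12\nabla S(\pi_i)^T=\pi_i+o(|\pi_i|)$. The equality in (5) for $i=0$ gives
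$$2g_1^Tw=\alpha V_0-\ell_0=(\alpha+o(1))V_0.$$
Thus $g_1^Tw>0$ and $|g_1|\ge c\rho$.

Suppose that $i\ge1$ and $|g_i|\ge c\rho$. By (16), $\xi_i=g_i+o(|g_i|)$, so $\xi_i^Tg_i>0$. If $i<N$, then (5) and (16) also give
$$2g_{i+1}^T\xi_i\ge(1-o(1))|\xi_i|^2.$$
Hence $g_{i+1}^T\xi_i>0$ and $|g_{i+1}|\ge c\rho$, with a smaller $c$.

By induction, consecutive maps in the list $w,g_1,\xi_1,g_2,\dots,g_N,\xi_N$ have positive inner product for small $w\ne0$. The linear homotopies between them do not vanish. Therefore $\xi_N$ has an isolated zero of index $1$.

*Step 3: the closed loop.* Let $h=\pi_N-\pi_0$. If $f_N(x)=0$ with $x$ small, then $w=h(x)$ satisfies $x=x(w)$ and $\xi_N(w)=0$. Hence $x=0$, and the zero is isolated.

Consider the following maps of $(x,w)\in\mathbb R^{n+m}$:
$$\begin{gathered}\big(f_N(x),\,w\big),\qquad\big(f_N(x),\,w-h(x)\big),\qquad\big(f_0(x)+F(x)w,\,w-h(x)\big),\\ \big(f_0(x)+F(x)w,\,-\xi_N(w)\big),\qquad\big(f_0(x),\,-\xi_N(w)\big).\end{gathered}$$
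Consecutive maps share one component. Its vanishing forces, respectively, $x=0$, $w=h(x)$, $x=x(w)$, and $w=0$. On each of these sets, the other components of the two maps agree. The linear homotopies therefore vanish near the origin only at the origin.

By homotopy invariance and the product rule for the degree,
$$\operatorname{ind}f_N=\operatorname{ind}f_0\cdot\operatorname{ind}(-\xi_N)=(-1)^m\operatorname{ind}f_0.$$
Finally, $\operatorname{ind}f_0=\operatorname{sign}\det A=(-1)^{n-k}$. Thus $\operatorname{ind}f_N=(-1)^n$ only if $k-m$ is even. □

**Corollary 2 (Single Input)** *Let $m=1$ and $\lambda>\alpha/2$. Suppose that $(A,B)$ is stabilizable and $A$ has no eigenvalue on the imaginary axis.*

1. *If $k=1$, every $\pi_N$ with $N\ge1$ is stabilizing.*
2. *If $k\ge2$, and either $k$ is even or $\operatorname{Re}\lambda_1>\operatorname{Re}\lambda_2$, no iterate is stabilizing.*

*In particular, for $n=2$, PI stabilizes if and only if the initial equilibrium is a saddle.*

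**Proof.** By stabilizability, a left eigenvector for $\lambda_1$ does not annihilate $B$. Hence $B\notin E_{<\mu}$ for every $\mu<\lambda$. Apply Theorem 2 when $\operatorname{Re}\lambda_1>\operatorname{Re}\lambda_2$, and Theorem 3 when $k$ is even. □

**Remark 2** In LQR, the parity obstruction appears as a delay that diverges at the threshold. Let $m=1$, let $A$ be invertible, and let $k\ge2$ be even. At the steady state $x=-A^{-1}B$, $u=\pi_0(x)+1$, suppose that $M^2=\alpha V_0-\ell-u^2$ is positive, and let $\tan\theta=1/M$.

By (6), $\xi_1=M\cot2\theta$, and $\xi_{i+1}\ge\frac12(\xi_i-M^2/\xi_i)$ whenever $\xi_i>0$. The classical angle doubling for Newton's method gives $\xi_i\ge M\cot(2^i\theta)>0$ for $1\le i\le\log_2M$. Since $\det Df_i=-\xi_i\det A$, none of these policies is stabilizing. If $(A,B)$ is stabilizable and $(Q,A)$ is detectable, then $M\to\infty$ as $\alpha\downarrow2\lambda$.

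## 5 Examples

### 5.1 The Optimal Policy Does Not Decide

Let $\dot x=Ax+Bu$ be stabilizable with $\lambda<\alpha$. Take $S=|u|^2$ and $\pi_0=0$. Let $P\succ0$ solve $A^TP+PA-PBB^TP+I=0$. Put $s=x^TPx$, and choose $\beta$ with $|B^TPx|^2\le\beta s$. For $g\ge\max\{1,\beta^2/\alpha^2\}$, define
$$W=\frac{gs}{1+s},\qquad\ell=\alpha W-\nabla WAx+\tfrac14|\nabla WB|^2. \tag{17}$$
Direct calculation gives
$$\frac{(1+s)^2}{g}\,\ell=|x|^2+\alpha s(1+s)+\Big(\frac{g}{(1+s)^2}-1\Big)|B^TPx|^2\ge|x|^2,$$
since either $(1+s)^2\le g$ or $\alpha(1+s)\ge\beta$.

Both $\ell$ and $\nabla\ell$ are bounded. Since $\lambda<\alpha$, differentiation under the integral shows that $V_0$ is $C^1$, so Assumption 1 holds. By (17), $W$ is a bounded smooth solution of the Hamilton–Jacobi–Bellman equation, so $W=V_*$. The optimal policy is smooth, and its linearized closed loop $A-gBB^TP$ is Hurwitz.

Now take $A=\operatorname{diag}(3,1)$, $B=(1,1)^T$, and $\alpha=4$. The plant is controllable and the optimal policy is locally exponentially stabilizing. By Theorem 2, no run ever produces a stabilizing policy.

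The reverse also occurs. For $\dot x=3x+u$ and $\alpha=5$, use (17) with $s=x^2$ and $g=2$. Then $\ell\ge2x^2/(1+x^2)^2$, and the optimal closed loop has slope $+1$ at the origin. Nevertheless, every $\pi_N$ with $N\ge1$ is stabilizing.

### 5.2 An Infinite Exact Run

Exact runs in this regime can remain $C^1$ forever. Take $\dot x=u$, $\ell=16x^2$, $S=u^2$, and $\alpha=1$. We give formulas for $x\ge0$, extending policies oddly and costs evenly. Let
$$\kappa_1=\sqrt x+16x,\qquad\pi_0=-\kappa_1+\sqrt{\kappa_1^2+\tfrac43x^{3/2}}.$$
Then $\pi_0=x\phi(\sqrt x)$ with $\phi$ smooth and $\phi(0)=2/3$. Thus $\pi_0$ is $C^1$ and $\lambda=2/3>\alpha/2$.

The function $16x^2+\frac43x^{3/2}$ solves the differential equation in (1). Since $0\le\pi_0\le\sqrt x/24$, trajectories grow at most polynomially, so this function is $V_0$. Hence $\pi_1=-\kappa_1$.

Write $\pi_i=-\kappa_i$ and $g_i=2^{1-i}\kappa_1$. We claim that
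$$\max\{g_i-x,\;2x\}\le\kappa_i\le g_i+8x\qquad(i\ge1). \tag{18}$$
This is clear for $i=1$. If it holds for $i$, trajectories are unique and decrease to $0$. The cost $V_i$ is then $C^1$ on $x>0$, and
$$2\kappa_{i+1}=V_i'=\kappa_i+\frac{16x^2-V_i}{\kappa_i}.$$
Dropping the discount and using that $g_i$ is increasing gives
$$0\le V_i\le\int_0^x\Big(\kappa_i(s)+\frac{16s^2}{\kappa_i(s)}\Big)ds\le xg_i+8x^2\le x\kappa_i+9x^2.$$
It follows that
$$\max\{g_i-2x,\;(2\sqrt7-1)x\}\le\kappa_i-x+\frac{7x^2}{\kappa_i}\le2\kappa_{i+1}\le g_i+16x.$$
This proves (18) for $i+1$ and shows that $V_i$ is $C^1$ at $0$.

Appending a state $\dot y=\nu y+x$ that carries no cost leaves this run unchanged. It then realizes the first case of Theorem 2 for $\nu<0$, and the second for $0<\nu<1/2$.

### 5.3 The Inverted Pendulum

The pendulum of Lee and Sutton (2017) has
$$f=(x_2,\;9.8\sin x_1-0.01x_2)^T,\qquad F=(0,\;-\cos x_1)^T,\qquad\pi_0=0.$$
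After shifting the reward by a constant, $\ell=g(1-\cos x_1)$ with $g=100$. Its saturating action penalty satisfies Assumption 1. The upright position is a controllable saddle with $\lambda\approx3.1255$.

In the norm $(9.8\,\delta_1^2+\delta_2^2)^{1/2}$, solutions $\delta$ of the variational equation grow at rate at most $\sqrt{9.8}$. Hence $V_0$ is $C^1$ for $\alpha>\sqrt{9.8}$. For $3.14\le\alpha\le6.25$, Corollary 2 shows that the first improvement and all later ones locally stabilize the upright position, for *every* gain $g>0$.

The reported simulation uses $\alpha\approx2.30<\lambda$. There, Lemma 2 shows that the exact $V_0$ is not differentiable at the upright position. That simulation works with a smooth approximation and is not covered by our theorems.

## 6 Conclusions

Discounting allows PI to start from an unstable policy, but a sufficiently unstable start constrains every later iterate. Under Assumption 2, PI removes one fast mode per input at its first step and none afterwards, whatever the reward gain and whatever the optimal policy does. Without a spectral gap, a parity obstruction remains.

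The stability results are local, on neighborhoods that depend on the run and on $N$. They do not exclude practical stabilization or convergence of the costs. We have not shown that the exact iteration in Section 5.1 remains $C^1$ forever. Theorem 2 applies for as long as it does, and to every relaxed continuation. Two cases remain open: even $k-m>0$ without a spectral gap, and plants with fewer fast modes than inputs.

## Appendix

Both proofs concern trajectories of $\pi_0$, for which $f_0(x)=Ax+o(|x|)$.

### A Proof of Lemma 2

(1) For each fixed $t$, $X_t/|x|\to e^{At}\omega$. By Fatou's lemma,
$$\liminf\frac{V_0(x)}{|x|^2}\ge\int_0^\infty e^{-\alpha t}|Q^{1/2}e^{At}\omega|^2dt.$$
Let $\omega_+\ne0$ be the spectral component of $\omega$ belonging to real parts at least $\alpha/2$. If the integral were finite, $e^{-\alpha t/2}Q^{1/2}e^{At}\omega_+$ would be square integrable. It is an exponential polynomial with no decaying exponent, so it would vanish identically. This contradicts Assumption 1(5).

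(2) The claim, for all $\varepsilon$, does not depend on the norm, so we use adapted coordinates. By (7), there is $\delta>0$ such that, for $0<|x|\le\delta$,
$$\tfrac{d}{dt}|z|\ge\mu_+|z|\ \text{ in the cone},\qquad\tfrac{d}{dt}|\eta|\le\mu_-|\eta|\ \text{ on its boundary}.$$
Trajectories therefore stay in the cone until they reach $|x|=\delta$. They do so at a time $T$ with $e^{\mu_+T}|z|\le\delta$.

By part (1) and compactness, we may also assume that $V_0\ge|x|^2$ in the cone for $|x|\le\delta$. The integral identity in (1) now gives
$$V_0(x)\ge e^{-\alpha T}\delta^2\ge c|z|^{\alpha/\mu_+}\ge c|x|^{\alpha/\mu_+}.$$
Since $\alpha/\mu_+<\alpha/\mu$, the claim follows. □

### B Proof of Lemma 4

(1) Lemma 2(2) shows that $|z|=o(|x|)$ on the set where $V_0\le|x|^q$. This proves part (1). Since $V_0=o(|x|)$, the same lemma shows that $q>1$, that is, $\mu<\alpha$.

(2) We first show that $\mathcal A$ is forward invariant inside a small ball $|x|\le\delta$. On $\mathcal A$, we have $\ell_0=O(|x|^2)=o(V_0)$. Hence, by (1),
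$$\tfrac{d}{dt}\ln V_0=\alpha-\ell_0/V_0=\alpha-o(1).$$
Where $V_0=|x|^q$, we have $|z|=o(|x|)$, so (7) gives $\frac{d}{dt}\ln|x|^q\le q\mu_-+o(1)$. Since $q\mu_-<\alpha$, invariance follows.

A trajectory from $x\in\mathcal A$ reaches $|X_T|=\delta$ in finite time, because $V_0$ grows exponentially along it. At that time,
$$\delta^q\le V_0(X_T)\le e^{\alpha T}V_0(x). \tag{B.1}$$

Next let $p=\nabla V_0^T=p_++p_-$, with $p_+\in E_{>\mu}$ and $p_-\in E_-$. From $p^Tf_0=\alpha V_0-\ell_0$, we obtain
$$|p|\ge c\,V_0/|x|\ge c\,V_0^{1-1/q}\ge c|x|^{q-1}\qquad\text{on }\mathcal A. \tag{B.2}$$
Differentiating the integral identity in (1) with respect to $x$ gives
$$p(x)=\int_0^te^{-\alpha\tau}M_\tau^T\nabla\ell_0(X_\tau)^Td\tau+e^{-\alpha t}M_t^Tp(X_t),$$
where $M_t=\partial X_t/\partial x$ is invertible and $C^1$ in $t$. Thus $p(X_t)$ is $C^1$ in $t$, and
$$\dot p=(\alpha I-Df_0^T)p-\nabla\ell_0^T=(\alpha I-A^T)p+o(|p|)\qquad\text{on }\mathcal A. \tag{B.3}$$
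The last step uses $|\nabla\ell_0|=O(|x|)$, (B.2), and $q<2$.

We claim that $|p_-|=o(|p_+|)$ as $x\to0$ in $\mathcal A$. Fix $\varepsilon>0$ and consider the cone $|p_-|\ge\varepsilon|p_+|$. By (7) and (B.3), after decreasing $\delta$,
$$\tfrac{d}{dt}|p_-|\ge(\alpha-\mu_-)|p_-|\ \text{ in this cone},\qquad\tfrac{d}{dt}|p_+|\le(\alpha-\mu_+)|p_+|\ \text{ on its boundary}.$$
If $p(x)$ lies in the cone, it therefore stays there until time $T$. Since $p$ is bounded on the ball, (B.1) and (B.2) give
$$C\ge|p_-(X_T)|\ge e^{(\alpha-\mu_-)T}|p_-(x)|\ge c\,V_0(x)^{-1+\mu_-/\alpha}\,V_0(x)^{1-\mu/\alpha}.$$
The right side tends to infinity as $x\to0$, because $\mu_-<\mu$. Thus $p(x)$ lies outside the cone for small $x\in\mathcal A$, which proves the claim.

By Assumption 2, $B^T$ is injective on $E_-^\perp=E_{>\mu}$. The claim then gives $|F^Tp|\ge c|p|$ on $\mathcal A$. By (3), $|F^Tp|=|\nabla S(\pi_1)|\le C|\pi_1|$. Part (2) now follows from (B.2).

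(3) Choose $\delta'>0$ so small that two properties hold for $|z|,|\eta|\le\delta'$. First, nonzero points with $|z|\ge|\eta|$ belong to $\mathcal A$. Second, $p_+\ne0$ on $\mathcal A$.

For small $\eta\ne0$, minimize $V_0(z+\eta)$ over $|z|\le\delta'$. On the boundary, $V_0\ge(\delta')^q>V_0(\eta)$, so the minimum is interior. There $p_+=0$, and the minimizer lies outside $\mathcal A$. Hence $|z|<|\eta|$, and part (1) gives $|z|=o(|\eta|)$. □
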